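# How Much of the Future Can a Cross-Section Replace? Exact Limits of Real-Time Band-Pass Filtering in Dynamic Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indicators such as New EuroCoin and US COIN rest on the idea that a large cross-section can stand in for the future observations that a band-pass filter requires. We determine how far this is possible. The panel has $r$ static factors following a stable VAR($p$), with martingale difference shocks independent of the idiosyncratic components. The target is the ideal low-pass part, with cut-off $\theta_c$, of the common component of GDP growth, whose ARMA spectrum $f$ is held fixed, with $f(\theta_c)>0$. As $d=(r-1)p\to\infty$, the least mean square error of any real-time estimator, in any such panel of any size, is asymptotic to
$$8\pi f(\theta_c)\sin\theta_c\,\sqrt{2d}\;e^{-\pi\sqrt{2d}}.$$
For cross-sectional filters, which are linear and use a fixed number of lags, it is twice this expression evaluated at $d/2$. If the inverse autoregressive roots are bounded by a number $\rho$ that also bounds those of the target's ARMA polynomials, the least $d$ that permits an error $\varepsilon$ has order $\log^2(1/\varepsilon)+(1-\rho)/\varepsilon$. These results extend to several pass bands and, with other exponents, to year-on-year growth. Averaged over an interval of cut-offs, the least error is asymptotically an explicit multiple of $1/d$. The lower bounds hold for every panel in the class. They are attained by specially constructed panels with known parameters.

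## 1 Introduction

The medium-to-long-run component of economic growth is defined by a two-sided filter, so its current value depends on data that do not yet exist. Baxter and King (1999) truncate the ideal filter and give up the end of the sample. Christiano and Fitzgerald (2003) replace the missing observations with forecasts. The revisions of such real-time estimates are large (Orphanides and van Norden, 2002; Watson, 2007).

A different remedy was proposed by Altissimo et al. (2010). A large panel contains series that lead GDP, and suitable cross-sectional averages, the smooth generalized principal components, may do the work of the missing future. Giovannelli, Lippi and Proietti (2023), henceforth GLP, develop this idea into a cross-sectional low-pass filter and extend it to the annual horizon. They argue that it makes forecast extensions unnecessary and that its error vanishes as the cross-section grows. Related multivariate filters are studied by Valle e Azevedo (2011) and Wildi (2026).

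This literature constructs filters for a given panel. It leaves open how much any panel can deliver, and whether anything is lost by filtering across series instead of over time. We answer both questions for the factor model with autoregressive static factors used by GLP, holding the spectrum of the target fixed.

First, a panel with $r$ factors of order $p$ is never more informative about the target than a scalar all-pass filter of degree $d=(r-1)p$. This holds for any number of series and shocks, and for nonlinear estimators (Proposition 1). From it we obtain the least real-time error over all panels, with its exact asymptotic constant (Proposition 2). That error is positive for every $d$ and decreases root-exponentially.

Secondly, we obtain the corresponding exact limit for cross-sectional filters (Proposition 3). In the best case they need asymptotically twice as large a $d$ to reach the same accuracy.

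Thirdly, we show that root-exponential accuracy requires autoregressive roots close to the unit circle, and a panel suited to the particular cut-off. If persistence is bounded, or the error is averaged over a range of cut-offs, the best rate is polynomial. We again find the constants (Propositions 4 and 5).

Our methods draw on rational approximation. Root-exponential rates go back to Newman (1964). Vyacheslavov (1977) found the order of the best $L^p$ rational approximation to the sign function; see Andersson (1980) and Levin and Saff (1993) for the related quadrature problem. For a single cut-off at which the spectrum is positive, the exponents below are those that this work would suggest. We know of no earlier determination of the constants, whose counterpart for the uniform approximation of $|x|$ is due to Stahl (1993), or of any treatment of the factor model problem. The link between all-pass filters and scalar $L^2$ approximation is classical, as is the splitting of poles between the two sides of the circle (Baratchart, Chevillard and Qian, 2015, Sections 3–4). Our construction uses the substitution that links Zolotarev's third and fourth problems, together with the tapered clustering of poles described by Trefethen, Nakatsukasa and Weideman (2021). All-pass filters are familiar in econometrics from Lippi and Reichlin (1994).

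Section 2 sets out the model. Section 3 states the exact limits, and Section 4 treats panels that are not tuned to the cut-off. Section 5 specializes the results to indicators of GDP growth, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Dynamic Factor Model

### 2.1 Specification

Let $x_{0t}$ be demeaned monthly GDP growth and let $x_{1t},x_{2t},\dots$ be the indicators. As in Forni et al. (2005, 2009) and GLP,
$$x_{it}=\chi_{it}+\xi_{it},\qquad \chi_{it}=\boldsymbol\lambda_i'\mathbf F_t,\qquad \mathbf D(L)\mathbf F_t=\mathbf K\mathbf u_t. \tag{1}$$
Here $\mathbf F_t$ has dimension $r$, $\mathbf u_t$ has dimension $q$, and $\mathbf D(L)=\mathbf I-\sum_{j=1}^p\mathbf D_jL^j$. All processes are stationary, with zero mean and finite variance.

**Assumption 1.**

a) $\det\mathbf D(z)\ne0$ for $|z|\le1$.

b) $\mathbf u_t$ is a martingale difference sequence with covariance $\mathbf I_q$.

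c) The family $\{\xi_{it}\}$ is independent of $\{\mathbf u_t\}$.

For linear estimators, white noise in b) and orthogonality in c) would suffice. The lower bounds need no condition on factor strength or idiosyncratic dependence. The models that attain them have strong factors and i.i.d. idiosyncratic terms.

### 2.2 The target and its estimators

The pass band $B$ is a symmetric union of arcs of the unit circle, with distinct end points $e^{\pm\imath\theta_j}$, $0<\theta_1<\dots<\theta_k<\pi$. The ideal filter $w(L)$ has frequency response $w=1_B$. The low-pass filter has $k=1$, and the usual business cycle filter has $k=2$.

The growth horizon is described by a fixed real polynomial $h$ with no zeros in $|z|<1$. For monthly growth $h=1$; other horizons are given in Section 5. The target is
$$\phi_t=w(L)h(L)\chi_{0t}.$$
Adding the filtered idiosyncratic part of GDP to the target leaves all lower bounds valid.

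**Assumption 2.** The spectral density of $\chi_{0t}$ is $|g_0(e^{\imath\theta})|^2/2\pi$. Here $g_0$ is a fixed real rational function of degree $d_0$, with no zeros or poles in $|z|<1/\rho_0$, where $0<\rho_0<1$. The polynomial $h$ vanishes to the same order $m\ge0$ at all the points $e^{\imath\theta_j}$.

Put $g=hg_0$, $f=|g|^2/2\pi$ and $a=2m+1$. Define $f_j>0$ by $f(\theta)\sim f_j|\theta-\theta_j|^{2m}$ as $\theta\to\theta_j$. In the leading case $m=0$, $a=1$ and $f_j=f(\theta_j)$.

Let $\mathcal M_d$ be the set of models satisfying Assumptions 1 and 2 with $(r-1)p\le d$. The numbers of series and of shocks are unrestricted. Let $\mathcal M_{d,\rho}$ be the subset for which $\det\mathbf D(z)\neq0$ in $|z|<1/\rho$.

A *real-time estimator* is any square integrable function of $\{x_{is}:i\ge0,\ s\le t\}$. This includes procedures with estimated parameters and those that observe GDP only quarterly.

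A *cross-sectional filter* is an estimator $\sum_{j=0}^{j_0}\boldsymbol\vartheta_j'\mathbf x_{t-j}$ with nonrandom weights. Here $\mathbf x_t$ is any finite subpanel, and $j_0\ge0$ is fixed throughout.

For a given model, let $V$ and $V^{cs}$ be the infima of $\mathrm E(\phi_t-\hat\phi_t)^2$ over these two classes. We study
$$\mathcal E_d=\inf_{\mathcal M_d}V,\qquad \mathcal E^{cs}_d=\inf_{\mathcal M_d}V^{cs},\qquad \mathcal E_{d,\rho}=\inf_{\mathcal M_{d,\rho}}V.$$

For functions on the circle, $\|G\|^2=\frac1{2\pi}\int|G|^2d\theta$. The projection $\Pi_+$ onto the Hardy space $H^2$ retains the nonnegative powers of $z$, and $\Pi_-=I-\Pi_+$. An all-pass filter, or Blaschke product, of degree $d$ is $\beta(z)=\prod_{i=1}^d(z-\alpha_i)/(1-\bar\alpha_iz)$, with $|\alpha_i|<1$. It is *real* if its zeros are symmetric about the real axis.

## 3 Minimum mean square estimation of the band-pass component in real time

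### 3.1 The panel as an all-pass filter

Define
$$\mathcal V(\beta)=\|\Pi_-(wg\beta)\|^2 .$$
This is the real-time error when $\chi_{0t}=g_0(L)\beta(L)u_t$ and the scalar shock $u_t$ is observed. The filter $\beta$ delays GDP relative to the shock without changing its spectrum. No panel offers more than such a delay.

**Proposition 1.** *Let Assumptions 1 and 2 hold and let $\rho_0\le\rho\le1$.*

*(i) For every model in $\mathcal M_{d,\rho}$ there is a real Blaschke product $\beta$ of degree $d$, with zeros in $|z|\le\rho$ and not depending on $B$, such that $V\ge\mathcal V(\beta)$.*

*(ii) For every real Blaschke product $\beta$ of degree at most $d-d_0$ with zeros in $|z|\le\rho$, there is a model in $\mathcal M_{d,\rho}$ with $q=p=1$ such that $V=\mathcal V(\beta)$ for every $B$.*

*Proof.* See Appendix A.1.

### 3.2 The attainable accuracy

The geometry of the band enters through the constants
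$$\gamma_j=2\sin\theta_j\prod_{i\ne j}\left|\frac{\sin\frac12(\theta_i+\theta_j)}{\sin\frac12(\theta_i-\theta_j)}\right|^{(-1)^{i+j}},\qquad A=\Big(\prod_{j=1}^kf_j\gamma_j^a\Big)^{1/k}.$$
For real $d>0$ define
$$E(d)=\frac{4kA}{a}\,X_d\,e^{-X_d},\qquad X_d=\pi\sqrt{2ad/k}. \tag{2}$$
The following proposition is our main result.

**Proposition 2.** *Under Assumptions 1 and 2, $\mathcal E_d>0$ for every $d$, and as $d\to\infty$,*
$$\mathcal E_d=E(d)\Big\{1+O\Big(\frac{\log^2d}{\sqrt d}\Big)\Big\}.$$
*In particular, for the low-pass filter with cut-off $\theta_c$ and $f(\theta_c)>0$,*
$$\mathcal E_d\sim8\pi f(\theta_c)\sin\theta_c\,\sqrt{2d}\;e^{-\pi\sqrt{2d}} .$$

*Proof.* See Appendix A.2.

To first order, the spectrum of the target matters only through its behaviour at the cut-offs. The relative error decreases slowly, so (2) should not be used as a numerical bound for small $d$.

### 3.3 The cost of cross-sectional filtering

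**Proposition 3.** *Under Assumptions 1 and 2, for every fixed $j_0\ge0$, as $d\to\infty$,*
$$\mathcal E_d^{cs}\sim2E(d/2).$$

*Proof.* See Appendix A.3.

A cross-sectional filter must use the factors to represent both the future and the past of the target, and the optimal allocation gives half of them to each. A general real-time estimator can read the past from the data. Additional shocks do not remove this loss.

**Remark 1.** The loss is due to the cross-sectional format and not to the use of principal components. Take $h=1$ and suppose that the factors are observed and have nonsingular covariance. The smooth generalized principal components are the orthonormal combinations of $\mathbf F_t$ whose filtered versions are uncorrelated, with variances $\mu_1,\dots,\mu_r$.

Let $\vartheta_j$ be the loadings of $\chi_{0t}$ on them. The best contemporaneous filter has error $\sum\vartheta_j^2\mu_j(1-\mu_j)$. Population band-spectrum regression on the components with $\mu_j>1/2$ returns their loadings $\vartheta_j$ and has error $\sum\vartheta_j^2\min(\mu_j,1-\mu_j)$, which is at most twice as large.

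A nonzero rational spectrum cannot vanish on an interval, so $0<\mu_j<1$. With strong factors, the low-pass and high-pass covariance matrices therefore each have $r$ diverging eigenvalues. The consistency argument for GLP's Proposition 4 needs these two numbers to add up to $r$, and so does not apply to model (1).

## 4 Panels that are not tuned to the cut-off

### 4.1 Bounded persistence

Let $d(\varepsilon,\rho)$ be the least $d$ for which $\mathcal E_{d,\rho}\le\varepsilon$.

**Proposition 4.** *Let Assumptions 1 and 2 hold.*

*(i) Uniformly in $\rho\in[\rho_0,1]$ and in all sufficiently small $\varepsilon$,*
$$d(\varepsilon,\rho)\asymp\log^2(1/\varepsilon)+(1-\rho)\,\varepsilon^{-1/a}.$$

*(ii) For the low-pass filter with cut-off $\theta_c$ and fixed $\rho\in[\rho_0,1)$, as $d\to\infty$,*
$$\mathcal E_{d,\rho}\sim\frac{(m!)^2f_1}{\pi a(\kappa d)^a},\qquad \kappa=\max_{|\alpha|\le\rho}\frac12\left\{\frac{1-|\alpha|^2}{|e^{\imath\theta_c}-\alpha|^2}+\frac{1-|\alpha|^2}{|e^{\imath\theta_c}-\bar\alpha|^2}\right\}.$$

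*Proof.* See Appendix A.4.

The quantity $\kappa d$ is asymptotically the largest group delay, in months, that the all-pass filter can have at the cut-off.

### 4.2 A range of cut-off frequencies

The cut-off is a convention, and there is no reason for the economy to be tuned to it. Let $V(\theta)$ be the least real-time error of a given model for the low-pass filter with cut-off $\theta$.

**Proposition 5.** *Let Assumptions 1 and 2 hold. Let $\varpi$ be a probability density that is positive and twice continuously differentiable on $[\theta',\theta'']\subseteq[0,\pi]$ and zero elsewhere. Suppose that $f>0$ on this interval. Then, as $d\to\infty$,*
$$\inf_{\mathcal M_d}\int V(\theta)\varpi(\theta)\,d\theta\sim\frac1{\pi^2d}\Big(\int_{\theta'}^{\theta''}\sqrt{f\varpi}\;d\theta\Big)^2 .$$
*If $h=g_0=1$ and $\varpi$ is uniform on $[0,\pi]$, the infimum equals $\frac1{2\pi^2}\sum_{n>d}n^{-2}$ for every $d$.*

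*Proof.* See Appendix A.5.

In the white noise case, the best panel is thus on average exactly as good as observing $\chi_{0t}$ for $d$ more months.

## 5 Monthly indicators of GDP growth

GLP use the cut-off $\theta_c=\pi/6$, for which $\gamma_1=1$ and $A=f_1$. Quarter-on-quarter growth has $h(L)=(1+L+L^2)^2$. Year-on-year growth has $h(L)=(1+L+L^2)(1+L+\dots+L^{11})$, which has a simple zero exactly at the cut-off. With population weights, US COIN is a cross-sectional filter with $j_0=\deg h$. Propositions 2–4 give the following asymptotic values as $d\to\infty$.

| Least error | Monthly or quarterly horizon, $f_1=f(\pi/6)$ | Annual horizon, $f_1=f''(\pi/6)/2$ |
|---|---|---|
| All real-time estimators | $4\pi f_1\sqrt{2d}\,e^{-\pi\sqrt{2d}}$ | $\frac43\pi f_1\sqrt{6d}\,e^{-\pi\sqrt{6d}}$ |
| Cross-sectional filters | $8\pi f_1\sqrt{d}\,e^{-\pi\sqrt{d}}$ | $\frac83\pi f_1\sqrt{3d}\,e^{-\pi\sqrt{3d}}$ |
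| All estimators, fixed $\rho\in[\rho_0,1)$ | $f_1/(\pi\kappa d)$ | $f_1/(3\pi\kappa^3d^3)$ |

The annual horizon has faster rates because annual differencing removes the frequency at which the ideal filter jumps. The advantage disappears if the cut-off is moved slightly.

## 6 Conclusions

With finitely many autoregressive factors, a cross-section can replace part of the future but never all of it. The limit is set by the number of factors, their autoregressive order and their persistence, and no increase in the number of series or shocks overcomes it. We have computed this limit asymptotically, for general real-time estimators and for cross-sectional filters.

The results describe the most favourable panel in each class, with known parameters. A given panel may do much worse. We have not quantified the additional cost of estimating the parameters.

## Appendix A Proofs

The positive constants $C,c$ may change from line to line. They never depend on $d$, on $\ell$ or on the model. We write $\mathcal P[\varphi]$ for the Poisson integral of $\varphi$, and
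$$\tilde\varphi(x)=\frac1{2\pi}\,\mathrm{p.v.}\!\int\varphi(\theta)\cot\frac{x-\theta}2\,d\theta$$
for its conjugate function. We use four classical facts.

- **(F1)** A nonnegative trigonometric polynomial of degree at most $d$ equals $|P_0|^2$ on the circle, for a polynomial $P_0$ of degree at most $d$. If it is positive and even, $P_0$ can be taken real and free of zeros in $|z|\le1$ (Fejér–Riesz).
- **(F2)** If $gN\in H^2$, then $\log|N|\le\mathcal P[\log|N|]$ in the disc, because $g$ is outer (Garnett, 2007, Ch. II).
- **(F3)** Conjugation is bounded in the Hölder seminorm of order $1/2$ (Privalov; Garnett, 2007, Ch. III).
- **(F4)** For $\nu>1$, $\Pi_\pm$ are bounded on $L^\nu$ with weight $\prod_i|z-\zeta_i|^{\delta_i}$, for finitely many distinct points $\zeta_i$ of the circle and $0\le\delta_i<\nu-1$ (Hunt, Muckenhoupt and Wheeden, 1973).

### A.1 Proof of Proposition 1

(i) Write $\chi_{0t}=\mathbf b(L)\mathbf u_t$. Then $\mathbf b=\mathbf P/Q$, where $Q=\det\mathbf D$ and the row polynomial $\mathbf P=\boldsymbol\lambda_0'\,\mathrm{adj}(\mathbf D)\,\mathbf K$ has degree at most $(r-1)p\le d$.

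Every real-time estimator is a function of $\{\mathbf u_s,\ s\le t\}$ and the whole family $\{\xi_{is}\}$. By Assumption 1, the conditional expectation of $\phi_t$ given these variables is obtained by deleting the future shocks. Hence
$$V\ge\|\Pi_-(wh\mathbf b)\|^2 .$$

On the circle $|\mathbf P|=|g_0Q|>0$. Take $P_0$ from (F1) with $|P_0|=|\mathbf P|$. Both $P_0$ and $g_0Q$ are real and have no zeros or poles in the closed disc. After a change of sign, therefore, $P_0=g_0Q$. Put
$$\beta(z)=\frac{z^dP_0(1/z)}{P_0(z)},\qquad \mathbf v(z)=\frac{z^d\,\mathbf P(1/z)'}{P_0(z)} .$$
Then $\beta$ is a real Blaschke product of degree $d$. Its nonzero zeros are reciprocals of zeros of $g_0Q$, so they lie in $|z|\le\rho$.

The column $\mathbf v$ is analytic in the closed disc, has unit length on the circle, and satisfies $\mathbf b\mathbf v=g_0\beta$. Since $\Pi_+(wh\mathbf b)\mathbf v\in H^2$,
$$\mathcal V(\beta)=\mathrm{dist}(wh\mathbf b\mathbf v,H^2)^2\le\|\Pi_-(wh\mathbf b)\mathbf v\|^2\le V .$$

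(ii) Write $g_0\beta=P/Q$ in lowest terms, with real polynomials of degree at most $d$ and $Q(0)=1$. Let $u_t$ be standard Gaussian white noise and set
$$\mathbf F_t=(1,L,\dots,L^d)'\,Q(L)^{-1}u_t,\qquad \chi_{0t}=P(L)Q(L)^{-1}u_t. \tag{A1}$$
This is a VAR(1) in companion form, with $r=d+1$ and $\det\mathbf D=Q$, and $\chi_{0t}$ is a linear combination of $\mathbf F_t$.

Let the indicators run cyclically through the coordinates of $\mathbf F_t$, each observed with i.i.d. Gaussian noise. Cross-sectional averages recover $\mathbf F_t$ in mean square, and hence $u_t$. Thus $V=\mathcal V(\beta)$. ∎

### A.2 Proof of Proposition 2

Let $\mathcal N_d$ be the set of functions $M=N/\beta$, where $\beta$ is a Blaschke product of degree at most $d$, not necessarily real, and $gN\in H^2$. For fixed $\beta$,
$$\mathcal V(\beta)=\min_{N:\,gN\in H^2}\int|N/\beta-w|^2f\,d\theta. \tag{A2}$$

**Coordinates.** Let $z_{\pm j}=e^{\pm\imath\theta_j}$. For $j=\pm1,\dots,\pm k$, put $\varsigma_j=1$ if an arc of $B$ begins at $z_j$ in the counterclockwise direction, and $\varsigma_j=-1$ otherwise. Define
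$$S(z)=-\sum_j\varsigma_j\log(1-z\bar z_j)+\imath\,\mathrm{const},\qquad s=\mathrm{Re}\,S=-\sum_j\varsigma_j\log|z-z_j|.$$
On the circle, $\mathrm{Im}\,S$ is piecewise constant and jumps by $\pi\varsigma_j$ at $z_j$. Choose the constant so that it equals $\pi/2$ on $B$ and $-\pi/2$ off $B$.

Then $e^S$ is rational of degree $k$. It maps the disc to the right half-plane and the circle to the imaginary axis, so it is a Möbius transform of a Blaschke product of degree $k$. Hence $S$ maps the disc $k$-to-one onto the strip $|\mathrm{Im}\,\zeta|<\pi/2$. On each of the $2k$ arcs, $s$ runs through $\mathbb R$ with nonvanishing derivative. It decreases on $B$ and increases off $B$.

Put $d\sigma=|ds|$ on the circle, and define $\omega$ by
$$f\,d\theta=Ae^{-a|s|}\,\omega\,d\sigma .$$
Near $z_{\pm j}$, both $\big||\theta|-\theta_j\big|$ and $d\theta/d\sigma$ equal $\gamma_je^{-|s|}\{1+O(e^{-|s|})\}$. So $\omega$ is bounded and equals $(f_j\gamma_j^a/A)\{1+O(e^{-|s|})\}$ there. The logarithms of these limits sum to zero, and any other zeros of $f$ have finite order. For $I=\{|s|\le\ell\}$ on the circle, it follows that
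$$\sigma(I)=4k\ell,\qquad\int_I\log\omega\,d\sigma=O(1). \tag{A3}$$

Also, $\log^+(c/\omega)$ is $\sigma$-integrable for small $c$. For $y\ge0$ and $\nu\ge1$ we have $\log^+y\le y^\nu\omega/c+\log^+(c/\omega)$. Hence
$$\int\log^+y\,d\sigma\le C+C\int y^\nu\omega\,d\sigma. \tag{A4}$$

Let $K(\zeta,\zeta')$ be the Poisson kernel of the strip. Counting preimages with multiplicity,
$$\sum_{z:\,S(z)=\zeta}\mathcal P[\varphi](z)=\int K\big(\zeta,S(e^{\imath\theta})\big)\,\varphi\,d\sigma. \tag{A5}$$
Indeed, for continuous $\varphi$ vanishing near the $z_j$, both sides are bounded harmonic functions of $\zeta$ with the same boundary values. The resulting equality of measures gives the general case.

On the lines $\mathrm{Im}\,\zeta=\pm\pi/4$, the kernels for the nearer and the farther edge are
$$K_{\rm near}(x)=\frac1{2\pi(\sqrt2\cosh x-1)},\qquad K_{\rm far}(x)=\frac1{2\pi(\sqrt2\cosh x+1)},$$
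where $x$ is the horizontal distance. Their masses are $3/4$ and $1/4$. Two consequences hold on the curves $\mathrm{Im}\,S=\pm\pi/4$.

- By (A5), $\mathcal P[\varphi]\le C\int\varphi\,d\sigma$ for $\varphi\ge0$.
- If $\varphi$ is a Lipschitz function of $s$, then $\mathcal P[w\varphi]$ and $\mathcal P[(1-w)\varphi]$ are pull-backs of Poisson integrals on the strip. The nearer edge contributes $\frac34\varphi+O(1)$ and the farther edge $\frac14\varphi+O(1)$. The error depends only on the Lipschitz constant.

The first lemma is the lower bound. Its second error term is needed for Proposition 3.

**Lemma 1.** *Fix $\nu\in(1,2)$ and $C_1>0$. Let $M=N/\beta\in\mathcal N_d$ and $J=Ae^{-a\ell}$, with $\ell\ge2$. Suppose that $M-w=e_1+e_2$ on the circle, where*
$$\int|e_1|^2f\,d\theta\le J,\qquad\int|e_2|^\nu f\,d\theta\le C_1J .$$
*Then*
$$2\pi^2d/k\ \ge\ a\ell^2+2\ell\log(4k\ell)-C\log^2\ell. \tag{A6}$$
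*If $e_2=0$, then moreover*
$$|\beta|\le Ce^{a(|s|-\ell)/8}\quad\text{on }\ \Gamma=\{z:\ |\mathrm{Im}\,S|=\pi/4,\ |s|\le\ell\}. \tag{A7}$$

*Proof.* We bound $\int_\Gamma\log|\beta|\,|ds|$ from above and from below.

*Step 1: majorants.* Put $v=e^{a(|s|-\ell)/2}$, so that $f\,d\theta=Jv^{-2}\omega\,d\sigma$. Put
$$y_1=\max(|e_1|/v,\ 1/\ell),\qquad y_2=|e_2|v^{-2/\nu}.$$
The hypotheses and (A4) give
$$\int(\log^+y_1+\log^+y_2)\,d\sigma\le C,\qquad\int_Iy_1^2\omega\,d\sigma\le1+C/\ell. \tag{A8}$$
Since $|M-w|\le vy_1+v^{2/\nu}y_2$,
$$\log|M-w|\le U:=\log v+\log y_1+\log(1+\ell v^{2/\nu-1})+\log^+y_2,$$
$$\log(1+|M-w|)\le U_0:=3\log(1+v)+\log^+y_1+\log^+y_2 .$$
The terms involving $v$ are Lipschitz in $s$, uniformly in $\ell$.

On $B$ we have $|\beta-N|=|M-w|$ and $|N|\le1+|M-w|$. Off $B$ the roles of $N$ and $\beta-N$ are exchanged. Applying (F2) to both functions gives
$$|\beta|\le|N|+|\beta-N|\le e^{\mathcal P[U_0]}\big(e^{\mathcal P[(1-w)U]}+e^{\mathcal P[wU]}\big).$$
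At a point of $\Gamma$, call the last two exponents $U_{\rm near}$ and $U_{\rm far}$, according to the edge from which they come. Then
$$\log|\beta|\le\mathcal P[U_0]+U_{\rm far}+\log(1+e^{U_{\rm near}-U_{\rm far}}). \tag{A9}$$

If $e_2=0$, we may use $\log v+\log^+y_1$ in place of $U$. On $\Gamma$ we have $v\le1$ and $\mathcal P[U_0]\le C$, so $|\beta|\le C(v^{3/4}+v^{1/4})$. This proves (A7).

*Step 2: the two small terms in (A9).* By (A5) and (A8),
$$\int_\Gamma\mathcal P[U_0]\,|ds|\le\int\min(1,Ce^{\ell-|s|})\,U_0\,d\sigma\le C .$$
On $\Gamma$,
$$U_{\rm near}\le\tfrac34\log v+\tfrac34\log\ell+C,\qquad U_{\rm far}\ge\tfrac14\log v-\tfrac14\log\ell-C .$$
The last term of (A9) is therefore at most $\log(1+C\ell v^{1/2})$. Its integral over $\Gamma$ is $O(\log^2\ell)$.

*Step 3: the main term.* By (A5),
$$\int_\Gamma U_{\rm far}\,|ds|=\int(K_{\rm far}*1_{[-\ell,\ell]})(s)\,U\,d\sigma .$$
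The convolution differs from $\frac141_I$ by at most $Ce^{-||s|-\ell|}$. Also,
$$|U|\le C\big(\big||s|-\ell\big|+\log\ell\big)+\log^+y_1+\log^+y_2 .$$
So the integral is $\frac14\int_IU\,d\sigma+O(\log\ell)$.

Now $\int_I\log v\,d\sigma=-ka\ell^2$. By (A3), (A8) and Jensen's inequality,
$$\int_I\log y_1\,d\sigma=\tfrac12\int_I\log(y_1^2\omega)\,d\sigma+O(1)\le-2k\ell\log(4k\ell)+C .$$
The other two terms of $U$ contribute $O(\log^2\ell)$. Altogether,
$$\int_\Gamma\log|\beta|\,|ds|\le-\tfrac k4\{a\ell^2+2\ell\log(4k\ell)\}+C\log^2\ell. \tag{A10}$$

*Step 4: the contribution of one zero.* Let $\beta_\alpha$ be the Blaschke factor with zero $\alpha$. The function $-\sum_{S(z)=\zeta}\log|\beta_\alpha(z)|$ is the Green function $G(\zeta,S(\alpha))$ of the strip, because it has the same singularity and boundary values.

Integrating $-\Delta G=2\pi\delta$ horizontally gives
$$\int_{\mathbb R}G(x+\imath y,\,x_0+\imath y_0)\,dx=2\{\tfrac\pi2-\max(y,y_0)\}\{\tfrac\pi2+\min(y,y_0)\}.$$
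The sum of the values at $y=\pi/4$ and $y=-\pi/4$ is $\pi^2/2$ if $|y_0|\le\pi/4$, and is smaller otherwise. Hence $\int_\Gamma\log|\beta|\,|ds|\ge-\pi^2d/2$. With (A10), this proves (A6). ∎

We record what (A6) says about $J$. Multiplying by $a$ and completing the square gives
$$X_d^2\ge\{a\ell+\log(4k\ell)\}^2-C\log^2\ell .$$
So $\ell=O(\sqrt d)$ and $a\ell+\log(4k\ell)\le X_d+O(d^{-1/2}\log^2d)$. That is,
$$J\ge4kA\ell\,e^{-X_d}\{1-O(d^{-1/2}\log^2d)\}.$$
Either $a\ell\ge X_d-2\log X_d$, or $J\ge AX_d^2e^{-X_d}$. In both cases, for large $d$, (A6) implies
$$J\ge E(d)\{1-O(d^{-1/2}\log^2d)\}. \tag{A11}$$

**Lemma 2.** *For every large $\ell$ there is a function $M$, meromorphic in the disc and continuous up to the circle, with $M(\bar z)=\overline{M(z)}$, that has $ka\ell^2/(2\pi^2)+O(1)$ poles and satisfies*
$$\int|M-w|^2f\,d\theta\le4kA(\ell+C)e^{-a\ell}.$$

*Proof.* Put $\eta=Ae^{-a\ell}$ and $\delta_j=(\eta/f_j)^{1/a}$. For $\theta\in[-\pi,\pi]$ define
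$$W(\theta)=\min_j\frac{\big||\theta|-\theta_j\big|}{\delta_j},\qquad\Lambda=a\log(1+\sqrt W).$$

Fix smooth even functions $\varphi_1,\dots,\varphi_k$ that vanish near the cut-offs and for which the matrix $(\tilde\varphi_i(\theta_j))$ is the identity. They exist because, for even $\varphi$,
$$\tilde\varphi(\theta_j)=\frac1\pi\int_0^\pi\frac{\varphi(\theta)\sin\theta_j}{\cos\theta-\cos\theta_j}\,d\theta,$$
and these $k$ kernels are linearly independent on any interval.

Set
$$U=(1-2w)\Lambda+\sum_i c_i\varphi_i,$$
with $c_i\in[0,2\pi)$ chosen so that $\tilde U(\pm\theta_j)\in2\pi\mathbb Z$ for all $j$. The function $U$ is even, vanishes at the cut-offs, and has Hölder-$\frac12$ seminorm $O(e^{\ell/2})$. For large $\ell$ it is nonpositive on $B$ and nonnegative off $B$, with $|U|\ge\Lambda/2$.

Let $\Psi=\exp\mathcal P[U+\imath\tilde U]$ and
$$M=\frac1{1+\Psi}.$$
By (F3), $\Psi$ is continuous in the closed disc. It satisfies $\Psi(\bar z)=\overline{\Psi(z)}$ and $\Psi(z_j)=1$.

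On the circle, put $\Psi_*=\Psi$ on $B$ and $\Psi_*=1/\Psi$ off $B$. Then $|\Psi_*|=e^{-|U|}$ and $|M-w|=|\Psi_*|/|1+\Psi_*|$. By (F3), $\mathrm{Re}\,\Psi_*>0$ wherever $W$ is below a small constant. Elsewhere $|U|\ge c$. Hence $\mathrm{Re}(1+\Psi_*)\ge c$ on the whole circle, and
$$|M-w|^2\le e^{-2|U|}+Ce^{-3|U|}.$$

*The error.* At a small distance $x$ from $\pm\theta_j$, we have $f=f_jx^{a-1}\{1+O(x)\}$ and $e^{-2|U|}\le\min\{1,(\delta_j/x)^a\}$. Each of the $4k$ one-sided neighbourhoods therefore contributes at most $\eta(\ell+C)$ to $\int fe^{-2|U|}d\theta$. The rest of the circle and the cubic term contribute $O(\eta)$. This proves the error bound.

*The poles.* We apply the argument principle to $1+\Psi$. It equals $1+\Psi_*$ on $B$ and $\Psi(1+\Psi_*)$ off $B$. The factor $1+\Psi_*$ has positive real part and equals 2 at the ends of each arc, so it contributes no winding. The number of poles is thus
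$$\frac1{2\pi}\sum_j\varsigma_j\tilde U(\arg z_j)=\frac1{2\pi^2}\int U\,\frac{ds}{d\theta}\,d\theta=\frac1{2\pi^2}\int|U|\,d\sigma .$$
Here we used $ds/d\theta=\frac12\sum_j\varsigma_j\cot\frac12(\arg z_j-\theta)$.

Divide each arc at $s=0$. On each of the four half-arcs ending at $z_{\pm j}$,
$$\log W=\ell_j-|s|+O(e^{-|s|}),\qquad \ell_j=\ell+a^{-1}\log(f_j\gamma_j^a/A).$$
The integral of $\Lambda\,d\sigma$ over such a half-arc is $a\ell_j^2/4+O(1)$. Since $\sum_{j=1}^k(\ell_j-\ell)=0$, we obtain $\int|U|\,d\sigma=ka\ell^2+O(1)$. ∎

*Conclusion of the proof.* Proposition 1(i), (A2), Lemma 1 with $e_2=0$, and (A11) give the lower bound. Positivity for every $d$ follows because $\mathcal E_d$ is nonincreasing.

For the upper bound, choose $a\ell=X_d-Cd^{-1/2}$ in Lemma 2, with $C$ so large that $M$ has at most $d-d_0$ poles. Let $\beta$ be the real Blaschke product vanishing at these poles. Then $M\beta$ is bounded and analytic, so (A2) gives $\mathcal V(\beta)\le E(d)\{1+O(d^{-1/2})\}$. Proposition 1(ii) completes the proof. ∎

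### A.3 Proof of Proposition 3

**Upper bound.** By Lemma 2, choose $M$ with at most $d_1$ poles and $\int|M-w|^2f\,d\theta\le\{1+o(1)\}E(d_1)$. Let $\beta$ be the Blaschke product vanishing at its poles. Put $\check M(z)=M(1/z)$ and
$$R_-=\Pi_-(gM),\qquad R_+=\Pi_+(g\check M).$$
Both are real rational functions. The poles of $R_-$ are among the zeros of $\beta$. The function $R_+$ has degree at most $d_1+C$, and its poles lie outside the closed disc. Since $w$ and $f$ are even,
$$\|R_-+R_+-wg\|^2=\|\Pi_-\{g(M-w)\}\|^2+\|\Pi_+\{g(\check M-w)\}\|^2\le\{2+o(1)\}E(d_1).$$

Let $Q$ be the product of the denominators of $\beta$, $R_+$ and $g_0$, normalized by $Q(0)=1$. It has no zeros in the closed disc. Both $g_0\beta$ and $\beta(R_-+R_+)$ can be written with denominator $Q$, and all the degrees involved are at most $2d_1+C$.

Choose $d_1=d/2-O(1)$ so that this is at most $d$, and use model (A1) with this $Q$ and $P=g_0\beta Q$. Then $\beta(L)\{R_-+R_+\}(L)u_t$ is a linear combination of $\mathbf F_t$, and hence a limit of contemporaneous averages. Its error is at most $\{2+o(1)\}E(d/2)$.

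**Lower bound.** *Step 1: reduction to scalars.* Take any model in $\mathcal M_d$ and any cross-sectional filter. In the notation of A.1, the common part of the filter has transfer function $\mathbf P_1/Q$. Put $\mathbf P_2=h\mathbf P-\mathbf P_1$. Both row polynomials have degree at most $d+C$. The error of the filter is at least
$$J=\|\mathbf P_1/Q-wh\mathbf b\|^2 .$$
We may assume $J\le3E(d/2)$. For large $d$, neither $\mathbf P_i$ then vanishes identically, and $J>0$.

By (F1), there are scalar polynomials $P_1,P_2$ of degree at most $d+C$ with $|P_i|=|\mathbf P_i|$ on the circle. Put $\varrho=|P_2/P_1|$ on $B$ and $\varrho=|P_1/P_2|$ off $B$. Since $|P_1|+|P_2|\ge|gQ|$,
$$J\ge\int\frac{\varrho^2}{(1+\varrho)^2}\,f\,d\theta. \tag{A12}$$

Fix $\epsilon\in(0,1/4)$. Fix $\nu<2$ so close to 2 that (F4) applies to the weight $|g|^{2-\nu}$. For $\zeta$ in the annulus $1\le|\zeta|\le1+\epsilon$, put
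$$M=\frac{P_1}{P_1+\zeta P_2},\qquad e=M-w,\qquad e_1=e\,1_{\{\varrho\le\epsilon\}},\qquad e_2=e-e_1 .$$
Where $\varrho\le\epsilon$, we have $|e|\le(1+C\epsilon)\varrho/(1+\varrho)$. So
$$\int|e_1|^2f\,d\theta\le(1+C\epsilon)J .$$

By (A12), $\int_{\varrho>\epsilon}f\,d\theta\le C_\epsilon J$. Because $\nu<2$, the area average over the annulus of $|y/(y+\zeta)|^\nu$ is bounded uniformly in $y\in\mathbb C$. By Fubini's theorem, a set of $\zeta$ of positive area therefore satisfies
$$\int|e_2|^\nu f\,d\theta\le C_\epsilon J .$$
Choose such a $\zeta$ outside the image of the circle under $-P_1/P_2$, which has zero area. Then $M$ has no pole on the circle. It has $d_-$ poles inside and $d_+$ outside, counting infinity, with $d_-+d_+\le d+C$.

*Step 2: splitting the poles.* Put $e^\pm=\Pi_\pm(ge)/g$, and define $e_1^\pm$ and $e_2^\pm$ likewise. The function $w+e^-=M-e^+$ belongs to $\mathcal N_{d_-}$.

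The function $w+e^+=M-e^-$, evaluated at $1/z$, belongs to $\mathcal N_{d_++C}$. Indeed, its product with $g(z)$ is
$$g(z)M(1/z)-\frac{g(z)}{g(1/z)}\,\{\Pi_-(ge)\}(1/z).$$
The last factor lies in $H^2$, and $g(z)/g(1/z)$ is a fixed rational function of modulus one on the circle.

Put $J_\pm=\int|e_1^\pm|^2f\,d\theta+\epsilon J$. By orthogonality,
$$J_++J_-\le(1+C\epsilon)J .$$
By (F4),
$$\int|e_2^\pm|^\nu f\,d\theta=\frac1{2\pi}\int|\Pi_\pm(ge_2)|^\nu|g|^{2-\nu}d\theta\le C\int|e_2|^\nu f\,d\theta\le C_\epsilon J_\pm .$$
Since $w$ and $f$ are even, Lemma 1 applies to both functions, with $J_\pm=Ae^{-a\ell_\pm}$.

Define $\bar\ell$ by $(J_++J_-)/2=Ae^{-a\bar\ell}$. Then $\ell_\pm=\bar\ell+O_\epsilon(1)$ and $(\ell_++\ell_-)/2\ge\bar\ell$. The function $a\ell^2+2\ell\log(4k\ell)$ is convex and increasing for $\ell\ge2$. Averaging the two inequalities (A6) therefore gives (A6) for $\bar\ell$, with $d/2+C$ in place of $d$.

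By (A11), and because $E(d/2+C)\sim E(d/2)$,
$$(1+C\epsilon)J\ge J_++J_-\ge\{2-o(1)\}E(d/2).$$
This holds uniformly over models and filters. Letting $d\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

### A.4 Proof of Proposition 4

By Cauchy's theorem, each arc of $B$ can be replaced by the two radii through its end points. For $n\ge1$, the coefficient of $z^{-n}$ in $wg\beta$ is therefore
$$\frac1{2\pi\imath}\int_Bg\beta\,z^{n-1}dz=-\frac1{2\pi\imath}\sum_j\varsigma_jz_j^nI_j(n),\qquad I_j(n)=\int_0^1(g\beta)\big((1-y)z_j\big)(1-y)^{n-1}dy .$$
Hilbert's inequality gives $\sum_{n\ge1}|\int_0^1\varphi(x)x^{n-1}dx|^2\le\pi\int_0^1|\varphi|^2$ (Hardy, Littlewood and Pólya, 1952, Ch. IX). Hence
$$\mathcal V(\beta)\le C\sum_j\int_0^1y^{2m}\big|\beta\big((1-y)z_j\big)\big|^2dy. \tag{A13}$$

**(i) Necessity.** Suppose $\mathcal E_{d,\rho}\le\varepsilon$. Proposition 2 gives $d\ge c\log^2(1/\varepsilon)$.

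If $\rho<1$, Proposition 1 provides $\beta$ of degree $d$, with zeros in $|z|\le\rho$ and $\mathcal V(\beta)\le2\varepsilon$. Write $2\varepsilon=Ae^{-a\ell}$. By (A7), $|\beta|\le1/2$ at a point of $\Gamma$ with $s=\ell-C$. This point is within $Ce^{-\ell}$ of the circle, where $|\beta|=1$. Since $|\beta'|\le2d/(1-\rho)$ in the disc, it follows that $d\ge c(1-\rho)\varepsilon^{-1/a}$.

**(i) Sufficiency.** Put $\delta=\max(1-\rho,\varepsilon^{1/a})$. For each of the $2k$ points $z_j$, place $n_1$ zeros at every point $(1-2^i\delta)z_j$ with $i\ge0$ and $2^i\delta\le1$. Place $n_2$ further zeros at $(1-\delta)z_j$. The resulting $\beta$ is real and has its zeros in $|z|\le\rho$.

A factor with zero $(1-x)z_j$ has, at the point $(1-y)z_j$, modulus
$$\frac{|x-y|}{x+y-xy}\le1-\frac{\min(x,y)}{\max(x,y)} .$$
So $|\beta((1-y)z_j)|$ is at most $2^{-n_1}$ for $y\ge\delta$, and at most $e^{-n_2y/\delta}$ for $y\le\delta$. By (A13),
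$$\mathcal V(\beta)\le C\{4^{-n_1}+(\delta/n_2)^a\}.$$
This is at most $\varepsilon$ for $n_1=\lceil C\log(1/\varepsilon)\rceil$ and $n_2=\lceil C\delta\varepsilon^{-1/a}\rceil$. The degree of $\beta$ then has the stated order, and Proposition 1(ii) applies.

**(ii)** Consider any sequence of real Blaschke products with degree $d\to\infty$ and zeros $\alpha_i$ in $|z|\le\rho$. Constants may now depend on $\rho$. The group delay at the cut-off is
$$\tau=\sum_i\frac{1-|\alpha_i|^2}{|e^{\imath\theta_c}-\alpha_i|^2}\asymp d .$$
Each factor satisfies $1-|\beta_\alpha(z)|^2\ge c(1-|z|)$. Hence $|\beta((1-y)z_j)|\le e^{-cdy}$ for $0\le y\le1$. For small $y$,
$$\beta\big((1-y)z_j\big)=\beta(z_j)\,e^{-\tau y+O(dy^2)},\qquad g\big((1-y)z_j\big)=G_jy^m\{1+O(y)\},$$
where $|G_j|^2=2\pi f_1$.

Substitute $y=x/(n+\tau)$ and use dominated convergence. Uniformly in $n\ge1$,
$$I_j(n)=G_j\,\beta(z_j)\,m!\,(n+\tau)^{-m-1}\{1+o(1)\}.$$
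In the sum of the squared coefficients, the leading cross term between $z_1$ and $z_{-1}$ involves $\sum_ne^{2\imath n\theta_c}(n+\tau)^{-a-1}$. This is $O(\tau^{-a-1})$ by partial summation. Therefore
$$\mathcal V(\beta)\sim\frac{2\cdot2\pi f_1(m!)^2}{4\pi^2}\sum_{n\ge1}(n+\tau)^{-a-1}\sim\frac{(m!)^2f_1}{\pi a\tau^a}. \tag{A14}$$

Since $\beta$ is real, $\tau\le\kappa d$. With Proposition 1(i), this gives the lower bound. For the upper bound, place $\lfloor(d-d_0)/2\rfloor$ conjugate pairs of zeros at a maximizer in the definition of $\kappa$, and use Proposition 1(ii). ∎

### A.5 Proof of Proposition 5

Let $w_\theta$ be the indicator of $[-\theta,\theta]$, and put $Z=\int_{\theta'}^{\theta''}\sqrt{f\varpi}\,d\theta$.

**Lower bound.** The Blaschke product $\beta$ of Proposition 1(i) does not depend on $\theta$. The space $\mathcal K=\bar\beta H^2\ominus H^2$ has dimension $d$, and
$$V(\theta)\ge\mathrm{dist}(w_\theta g,\bar\beta H^2)^2=\mathrm{dist}\big(\Pi_-(w_\theta g),\mathcal K\big)^2 .$$
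Define a Hilbert–Schmidt operator on $L^2[\theta',\theta'']$ by
$$T\psi=\Pi_-(g\Phi),\qquad\Phi=\int w_\theta\sqrt{\varpi(\theta)}\,\psi(\theta)\,d\theta .$$
Let $s_n(T)$ be its singular values, and let $\Pi_{\mathcal K}$ be the projection onto $\mathcal K$. By the Schmidt–Eckart–Young theorem,
$$\int V\varpi\,d\theta\ge\|(I-\Pi_{\mathcal K})T\|_{HS}^2\ge\sum_{n>d}s_n(T)^2. \tag{A15}$$

Impose three conditions on $\psi$: that $\Phi(\theta')=0$, that $\Phi$ has mean zero, and that $\Pi_+(g\,\Pi_-\Phi)=0$. The last has finite codimension because $g$ is rational.

On this subspace $T\psi=g\,\Pi_-\Phi$. This function is orthogonal to $g\,\Pi_+\Phi$, and the two have equal norms because $\Phi$ and $f$ are even. Thus
$$\|T\psi\|^2=\tfrac12\|g\Phi\|^2=\int_{\theta'}^{\theta''}f|\Phi|^2d\theta,\qquad\int_{\theta'}^{\theta''}|\psi|^2d\theta=\int_{\theta'}^{\theta''}\frac{|\Phi'|^2}{\varpi}\,d\theta .$$

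By the minimax principle, the numbers $s_n(T)^{-2}$ interlace, up to a bounded shift of the index, with the eigenvalues of
$$-(\Phi'/\varpi)'=\lambda f\Phi,\qquad\Phi(\theta')=\Phi(\theta'')=0 .$$
These satisfy $\lambda_n\sim(\pi n/Z)^2$ (Courant and Hilbert, 1953, Ch. VI). So the right side of (A15) is asymptotic to $Z^2/(\pi^2d)$.

**Upper bound.** Fix $\rho\in[\rho_0,1)$. Place $\lfloor(d-d_0)/2\rfloor$ conjugate pairs of zeros on $|z|=\rho$. Choose their angles so that their empirical distribution converges to the even density $\sqrt{f(\theta)\varpi(|\theta|)}/(2Z)$.

Then $\tau(\theta)/d$ converges to $\tau_\rho(\theta)$, the Poisson integral at $\rho e^{\imath\theta}$ of the even extension of $\pi\sqrt{f\varpi}/Z$. By Proposition 1(ii) and (A14),
$$d\,V(\theta)\to\frac{f(\theta)}{\pi\tau_\rho(\theta)},\qquad\theta'<\theta<\theta''.$$
Moreover, $d\,V(\theta)$ is bounded. This follows from (A13) with $m=0$, whose constant then depends only on $\sup_{|z|\le1}|g|$. Hence
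$$d\int V\varpi\,d\theta\to\int\frac{f\varpi}{\pi\tau_\rho}\,d\theta .$$
As $\rho\to1$, $\tau_\rho$ stays bounded away from zero on $[\theta',\theta'']$ and converges to $\pi\sqrt{f\varpi}/Z$ in its interior. The last integral therefore tends to $Z^2/\pi^2$.

**White noise.** Here $\Pi_-w_\theta=\sum_{n\ge1}z^{-n}\sin(n\theta)/(\pi n)$. The sines are orthogonal on $[0,\pi]$, so $s_n(T)^2=1/(2\pi^2n^2)$. Since $d_0=0$, Proposition 1(ii) applies to $\beta(z)=z^d$, which attains equality in (A15). ∎
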